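\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\daks}{\textsc{daks}}
\newcommand{\com}{\textsc{com}$_\lambda$}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\done}[1]{\langle{\sf done},#1\rangle}

\begin{document}

\title{Technical Report: Trading Work for Messages\\ with Undependable Workers That Come and Go}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ processors must learn the results
of $t\ge n$ tasks. Processors may crash and may compute wrong results, but the
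average error probability of the available processors stays below $\frac12$ by
a constant. We study this problem when an oblivious adversary may also start
processors late and pause them, while messages are still delivered promptly.
First, we show that algorithm \daks{} of Davtyan, Konwar, Russell and
Shvartsman has work $O(t\log n)$ and message complexity $O(n\log n)$ under every
such schedule, and in particular under any number of crashes. The published
bounds for poly-logarithmically many survivors are $O(tn^\varepsilon)$ and
$O(n^{1+\varepsilon})$. Second, we prove that any algorithm with work $W$ and
message complexity $M$ has $W=\Omega(t\log t)$, $M=\Omega(n)$, and
\[
  W\cdot M=\Omega(t\log t\cdot n\log n),
\]
even if $n^\varepsilon$ processors are available at all times, for a constant
$\varepsilon<1$. The product bound uses late starts. Thus \daks{} is
work-optimal, and no work-optimal algorithm for this model sends asymptotically
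fewer messages. Third, we attain the whole trade-off when the processors share
a random string and at least $C\log^2 n$ of them are available in each round,
for a large constant $C$. The upper bounds hold with high probability and
assume that $t$ is polynomial in $n$.
\end{abstract}

\section{Introduction}\label{intro}

A computing platform made of volunteered machines controls neither when its
workers are present nor whether their answers are right. If it also has no
reliable master, the workers must repeat each task, pool the outcomes, and
decide for themselves when to stop. An outcome that is not passed on before its
owner leaves is wasted, so one expects that saving messages costs work.

Davtyan, Konwar, Russell and Shvartsman~\cite{DKRS} proposed a simple algorithm
for this setting, called \daks{}. Each worker repeatedly performs random tasks
and sends all it knows to one random processor. They analyze the algorithm for
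$n$ synchronous processors and $t\ge n$ tasks against an oblivious crash
adversary. With $\Omega(n^\varepsilon)$ survivors they obtain work
$O(t\log n\log\log n)$ and $O(n\log n\log\log n)$ messages. With
poly-logarithmically many survivors they obtain work $O(tn^\varepsilon)$ and
$O(n^{1+\varepsilon})$ messages. They ask for bounds that reflect the actual
failure dynamics, for extensions to asynchronous systems, and for lower bounds.

We address these questions together. We let the adversary choose, in advance,
an arbitrary set of available processors for every round. Crashes are the
special case in which these sets only shrink. For polynomially many tasks it
turns out that \daks{} already has optimal work in this model, and that its
message complexity is the best possible at that work.

\medskip

\p{Contributions.}
Throughout, the adversary is oblivious, messages are delivered in the round in
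which they are sent, and the available processors have average error
probability at most $\frac12-\zeta$ in each round. Upper bounds assume
$n\le t\le n^{O(1)}$ and hold with high probability (\whp{}).

\begin{itemize}
\item[{\bf 1.}]
Algorithm \daks{}, with sufficiently large compile-time constants, has work
$O(t\log n)$ and message complexity $O(n\log n)$ under every schedule
(Theorem~\ref{thm:daks}). In the two crash models of~\cite{DKRS} this removes
the factor $\log\log n$ and replaces the factor $n^\varepsilon$ by $\log n$.
Under crashes alone, the algorithm is finished once the live processors have
been offered $O(t\log n)$ steps in total, which is optimal up to the constant
for each individual crash pattern. The key fact is that under random
forwarding a processor is ignorant of only $O(n\log n)$ of the messages sent so
far, whatever the schedule (Lemma~\ref{lem:loss}).

\item[{\bf 2.}]
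Every algorithm with work $W$ and message complexity $M$ satisfies
$W=\Omega(t\log t)$ and $M=\Omega(n)$ (Theorem~\ref{thm:basic}), and also
\[
   W\cdot M=\Omega(t\log t\cdot n\log n)
\]
(Theorem~\ref{thm:lower}). In particular, optimal work requires
$\Omega(n\log n)$ messages. The product bound is our main result. It holds even
if $n^\varepsilon$ processors are always available, for any constant
$\varepsilon<1$. The algorithm may use all identifiers, a global clock, a common
random string, and messages of any size. The adversary needs only crashes and
late starts. We do not claim the product bound for crashes alone.

\item[{\bf 3.}]
For each integer $1\le\lambda\le\lceil\log n\rceil$ we give an algorithm with
work $O(\lambda t\log n)$ and message complexity $O(n\log n/\lambda)$
(Theorem~\ref{thm:com}). It uses a common random string and needs
$C\lambda\log n$ available processors per round, for a large constant $C$.
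Under these assumptions the lower bounds are tight along the whole curve
(Corollary~\ref{cor:tight}).
\end{itemize}

\p{Prior work.}
The closest work is~\cite{DKRS}, to which the model of errors and algorithm
\daks{} are due. It builds on~\cite{DKS11}, which has work and message
complexity $O(n\log n)$ for $t=n$ when a constant fraction of the processors
survive. A companion paper~\cite{DKS14} estimates the reliability of workers,
and its bounds also lose a polynomial factor when few processors survive. Recent
work on adversarial workers~\cite{AHKSW} assumes a reliable supervisor.

The interplay of work and communication has been studied for the Do-All
problem, where results are always correct, since Dwork, Halpern and
Waarts~\cite{DHW}; see~\cite{CGKS} for an overview, \cite{CK} for randomized
algorithms, and~\cite{FG} for recent progress. Kowalski and
Shvartsman~\cite{KS} bound the work of asynchronous Do-All in terms of the
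message delay. For gossip, Alistarh et al.~\cite{AGGZ} and Georgiou et
al.~\cite{GGGK} prove superlinear message lower bounds against \emph{adaptive}
adversaries. Against oblivious adversaries, the first paper gives a synchronous
protocol with $O(n)$ messages, and the second gives asynchronous protocols
analyzed in terms of message delays and relative speeds. We know of no earlier
superlinear message lower bound for performing tasks in a complete network with
known identifiers, prompt delivery and an oblivious adversary.

Several ingredients come from elsewhere. Buffering messages for absent
processors is as in the sleepy model~\cite{PS}. Reversing time to turn pushing
into pulling is standard in rumor spreading, e.g.,~\cite{CLP}. Aspnes and
Hurwood~\cite{AH} measure random spreading by total work under adversarial
timing, and obtain $O(n\log^3n)$ operations for collecting values in shared
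memory against a stronger adversary. The logarithmic cost of noisy queries is
classical~\cite{FRPU}. Paying $\Omega(n)$ messages at each of $\log n$ scales is
familiar from leader election~\cite{AG}, where the cause is that processors do
not know their neighbors' identifiers. Our second algorithm uses universe
reduction, as does~\cite{AGGZ}.

\p{Document structure.}
Section~\ref{model} defines the model. Section~\ref{algorithm} describes the two
algorithms, and Section~\ref{analysis} analyzes them. The lower bounds are in
Section~\ref{lower}, whose proofs depend only on Section~\ref{model} and
Lemma~\ref{lem:bern}. Section~\ref{conclusion} lists the limits of the results.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors are $P=[n]$, and any processor can address any other. A
\emph{schedule} is a sequence $A_1,A_2,\ldots$ of subsets of $P$; the members of
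$A_r$ are \emph{available} in round $r$. An available processor that has not
halted takes one \emph{step}. In a step it reads its buffer, sends messages,
receives the messages sent to it in this round, and computes. While computing it
performs at most one task, and it may halt with an output. An unavailable
processor keeps its state, and messages delivered to it wait in its buffer.

A processor that is available only finitely often \emph{crashes}. Some of the
messages that it sends in its last available round may be lost. All other
messages are called \emph{safe}, and are delivered in the round in which they
are sent. We write $a_i(r)$ for the number of rounds up to $r$ in which $i$ is
available, and call $\cp(r)=\sum_i a_i(r)$ the \emph{capacity} of the first $r$
rounds. Logarithms are binary, and $L=\lceil\log n\rceil$.

\p{Tasks.}
There are $t\ge n$ tasks, whose correct results form an unknown vector
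$\x\in\{0,1\}^t$. Any processor can perform any task, any number of times. Each
time processor $i$ performs a task it obtains the wrong bit with probability
$p_i$, independently of everything else. In all other respects processors
follow the algorithm.

\p{Models of adversity.}
The adversary is oblivious. Before any random choice is made, it fixes $\x$, the
probabilities $p_i\in[0,1]$, the schedule, and the destinations that each
crashing processor can reach in its last round. For a known constant
$\zeta\in(0,\frac12)$ it must ensure that
\begin{equation}\label{eq:promise}
  \sum_{i\in A_r}p_i\le\Bigl(\frac12-\zeta\Bigr)|A_r|\qquad\text{for every round } r .
\end{equation}
For $\sigma\ge1$ we consider two models.
\begin{description}
\item[{\em Model} $\mathcal S(\sigma)$:] any schedule with $|A_r|\ge\sigma$ for all $r$.
\item[{\em Model} $\mathcal F(\sigma)$:] as above, but with crashes only, that is,
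$A_1\supseteq A_2\supseteq\cdots$.
\end{description}
The models of~\cite{DKRS} are $\mathcal F(\sigma)$ with
$\sigma=\Omega(n^\varepsilon)$ and with $\sigma=\Omega(\log^cn)$.
Condition~(\ref{eq:promise}) is the form of the assumption on errors that is
stated in the introduction of that paper and used in its proofs.

\p{Measures of efficiency.}
\emph{Work} is the total number of steps, including those spent waiting.
\emph{Message complexity} counts the point-to-point messages sent. An execution
is \emph{$(W,M)$-good} if its work is at most $W$, it has at most $M$ messages,
and every processor that halts outputs $\x$. Since its work is finite, every
processor that does not crash halts. An algorithm \emph{achieves} $(W,M)$ in a
model if, against every adversary of the model, its execution is $(W,M)$-good
\whp{}, that is, with probability $1-O(n^{-\alpha})$ for a constant $\alpha>0$.
In the upper bounds $\alpha$ can be any constant, and the lower bounds hold for
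every $\alpha$. We assume that $n$ is sufficiently large.

\section{Algorithm Description}\label{algorithm}

\p{Algorithm \daks{}.}
Figure~\ref{fig:daks} restates the algorithm of~\cite{DKRS} in terms of steps.
The tasks are split into $n$ \emph{chunks} of $g=\lceil t/n\rceil$ tasks, with
dummy tasks added if needed. An \emph{iteration} of a processor consists of $g$
of its own steps, so the code needs no global clock. A \emph{sample} records one
execution of a chunk: the processor, its iteration number, the chunk, and the
$g$ results. A set of samples is \emph{full} if it has at least $KL$ samples of
every chunk. Here $K$ and $H$ are constants. As in the analysis
of~\cite{DKRS}, random destinations are uniform in $P$, are drawn with
replacement, and count with multiplicity.

\begin{figure}[ht]
\hrule\medskip
{\small
\noindent Initially $R_i=\emptyset$, $\ell=0$, ${\it ctr}=0$, and $i$ is a \emph{worker}.
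Whenever $i$ reads a message it adds the enclosed samples to $R_i$, and it
increments ${\it ctr}$ if the message has type {\sf profess}.

\smallskip\noindent{\bf repeat} (one iteration, $g$ steps)
\begin{enumerate}\itemsep0pt
\item In the first step, a worker sends $\langle{\sf share},R_i\rangle$ to one random
processor. An \emph{enlightened} processor instead sends
$\langle{\sf profess},R_i\rangle$ to $2^\ell L$ random processors and increments $\ell$.
\item A worker performs a uniformly random chunk, one task per step, and adds the sample to $R_i$.
\item A worker whose set $R_i$ is full sets ${\it Results}_i$ to the task-wise
majority in $R_i$ and becomes enlightened.
\end{enumerate}
{\bf until} ${\it ctr}\ge HL$; then halt with output ${\it Results}_i$.
}
\medskip\hrule
\caption{Algorithm \daks{} of~\cite{DKRS} at processor $i$.}\label{fig:daks}
\end{figure}

Every {\sf profess} message carries a full set, so a processor is enlightened by
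the time it halts.

\p{Algorithm \com{}.}
To save messages we let a random committee do the computing. The committee must
then tell everybody, and it cannot afford to do so by professing to all of $P$.
Figure~\ref{fig:com} gives the algorithm for an integer $1\le\lambda\le L$. The
set $P$ is split into fixed blocks $P_1,\ldots,P_\lambda$ of size at most
$\lceil n/\lambda\rceil$.

\begin{figure}[ht]
\hrule\medskip
{\small
\noindent The common random string puts each processor in the committee $B$
independently with probability $1/\lambda$. Let $m=|B|$.

\smallskip\noindent A \emph{non-member} waits until it receives the results, outputs them, and halts.

\smallskip\noindent A \emph{member} first runs \daks{} for the $m$ processors of $B$ and all
$t$ tasks, setting other messages aside. Where \daks{} would halt, the member
keeps the results and starts taking \emph{announcing steps}. Let $d$ be the
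largest $k$ for which it has received a report $\done{k}$, or $0$ if there is none.
In each announcing step:
\begin{enumerate}\itemsep0pt
\item If it served block $P_k$ in its previous step, it sends $\done{k}$ to all members.
\item If $d<\lambda$, then with probability $1/m$ it \emph{serves} $P_{d+1}$ by sending the results to that block.
\item After receiving, it halts with the results if $d=\lambda$.
\end{enumerate}
}
\hrule
\caption{Algorithm \com{}.}\label{fig:com}
\end{figure}

\section{Algorithm Analysis}\label{analysis}

In this section $n\le t\le n^b$ for a constant $b$, and $\alpha$ is the desired
exponent in the failure probability. Constants may depend on $\zeta$, $b$ and
$\alpha$. A processor \emph{holds} whatever is in its memory or its buffer. For
the analysis, crashed and halted processors also have buffers.

\subsection{Foundational Lemmas}

\begin{lemma}[{\rm Bernstein's inequality}]\label{lem:bern}
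Let $Y$ be a sum of independent random variables, each within $a$ of its mean,
and let $\mathrm{Var}[Y]\le v$. Then
$\Prb[\,|Y-\E Y|\ge s\,]\le2\exp\bigl(-s^2/(2v+2as/3)\bigr)$ for all $s>0$.
\end{lemma}

The next lemma replaces the case analysis by number of survivors
in~\cite{DKRS}. It makes no assumption about who transmits when, except that
this is fixed in advance.

\begin{lemma}\label{lem:loss}
Fix a set of pairs $(i,r)\in P\times[T]$, called transmissions, and give each an
independent uniform destination in $P$. In round $r$, transmission $(i,r)$
delivers everything that $i$ held at the end of round $r-1$. Nothing is ever
forgotten. Then for any $y\in P$ and $\kappa>0$, with probability at least
$1-n^{-\kappa}$, processor $y$ holds the contents of all but at most
$(2\kappa+3)nL$ transmissions at the end of round $T$.
\end{lemma}

\begin{proof}
We go backwards in time. Let $C_T=\{y\}$. A transmission $(i,r)$ with
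$i\notin C_r$ is a \emph{trial}, and it \emph{succeeds} if its destination is in
$C_r$. Let $C_{r-1}$ consist of $C_r$ and the senders of the successful trials of
round $r$. By downward induction, whatever a member of $C_r$ holds at the end of
round $r$ is held by $y$ at the end of round $T$. It therefore suffices to count
the failed trials.

Reveal the destinations in order of decreasing round. The set $C_r$ depends only
on rounds after $r$, so each trial of round $r$ succeeds with conditional
probability $|C_r|/n$. Say that round $r$ and its trials have \emph{level} $j$ if
$2^j\le|C_r|<2^{j+1}$. Trials occur only at levels $0,\ldots,L-1$. Let $Y_j$ be
the number of failed trials of level $j$ that are revealed while that level has
fewer than $2^j$ successes. Each success adds a new processor to the set. Hence
$Y_j$ counts all failures of level $j$, except possibly some in the last revealed
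round of that level. The total number of failures is thus at most
$nL+\sum_jY_j$.

Put $q=2^j/n$ and $\theta=1/(2n)\le q/2$. Given everything revealed earlier, the
number of failures of level $j$ before the next success is dominated by a
variable $F$ with $\Prb[F=k]=q(1-q)^k$. Since $(1-q)(e^\theta-1)\le\theta$,
\[
 \E\,e^{\theta F}=\frac{q}{1-(1-q)e^\theta}\le\frac{q}{q-\theta}\le e^{2\theta/q}=e^{2^{-j}} .
\]
The variable $Y_j$ is a sum of at most $2^j$ such counts, so
$\E\exp(\theta\sum_jY_j)\le e^L$. By Markov's inequality,
$\sum_jY_j\ge2(\kappa+1)nL$ with probability at most
$e^{-\kappa L}\le n^{-\kappa}$.
\end{proof}

With at most one transmission per round, the backward process is the coupon
collector's process, with its waiting times in the opposite order. We next
adapt the counting argument of~\cite[Lemma~2]{DKRS} to arbitrary schedules and to
messages that are not safe.

\begin{lemma}\label{lem:profess}
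If $H$ is a sufficiently large constant, then the following hold \whp{} in
algorithm \daks{}, under any schedule.
(i)~If some processor halts in round $r$, then every processor holds a full set
at the end of round $r$.
(ii)~Once $2HnL$ safe {\sf profess} messages have been sent, at least $HL$ of them
have been delivered to each processor.
(iii)~In total $O(nL)$ {\sf profess} messages are sent.
\end{lemma}

\begin{proof}
List the {\sf profess} messages in the order of sending. Whether a message exists,
and whether it is safe, is determined before its destination is drawn. So the
destinations of all these messages, and likewise those of the safe ones, form an
initial segment of an independent uniform sequence. Let $c=\lceil\alpha\rceil+2$.
The following hold \whp{}, by the bound $(1-1/n)^{cnL}\le n^{-c}$, by
Lemma~\ref{lem:bern}, and by a union bound over processors.
\begin{itemize}\itemsep0pt
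\item[(a)] Every processor occurs among the first $cnL$ safe destinations.
\item[(b)] No processor occurs $HL$ or more times among the first $(2c+1)nL$ destinations.
\item[(c)] Every processor occurs at least $HL$ times among the first $2HnL$ safe destinations.
\end{itemize}
Statement (ii) is (c). Let $N(r)$ and $N'(r)$ count all {\sf profess} messages and
the safe ones, respectively, up to round $r$. Each batch of a sender has exactly
$L$ more messages than its earlier batches together, and only its last batch can
fail to be safe. Therefore $N(r)\le2N'(r)+nL$.

If a processor halts in round $r$, then $N(r)>(2c+1)nL$ by (b), and so
$N'(r)\ge cnL$. Now (a) gives (i). For (iii), note that $N(r)\le(4H+1)nL$ as long
as $N'(r)<2HnL$. Suppose that $r'$ is the first round with $N'(r')\ge2HnL$. By
(c), an iteration that starts in round $r'$ or later is the last one of its
processor. Each processor thus sends at most one more batch, and the total is at
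most $2N(r'-1)+nL=O(nL)$.
\end{proof}

\subsection{Analysis of Algorithm \daks{}}\label{sec:daks}

So that we can apply the results to a committee later, in this subsection we
allow rounds with no available processor, and we assume only that there is a
round $r^*$ with
\begin{equation}\label{eq:weak}
 \cp(r^*)\ge10KtL\qquad\text{and}\qquad
 \sum_i(1-2p_i)\,a_i(r)\ge2\zeta\,\cp(r)\quad\text{for all } r\le r^* .
\end{equation}
This holds in $\mathcal S(1)$, by summing~(\ref{eq:promise}) over rounds.

For each iteration that the schedule offers to each processor, draw in advance a
destination, a chunk, and the results for that chunk. The real execution uses
these choices, and an enlightened processor uses the destination as the first one
of its batch. The \emph{ideal execution} uses the same choices, but all
processors remain workers forever and only safe messages are delivered. We
identify a sample by its processor and iteration. Let $X(r)$ be the set of
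samples completed in the ideal execution by the end of round $r$, and let
$I_y(r)$ be the subset then held by $y$. The set $X(r)$ depends only on the
schedule, and $I_y(r)$ depends only on the schedule and the destinations. Every
real sample completed by round $r$ is in $X(r)$.

Put $\beta=\zeta/5$. Let $T_0$ be the last round with $|X(T_0)|<KnL$, and let
$T_1$ be the first round with $|X(T_1)|\ge(1+\beta)KnL$. Both are at most $r^*$,
because $g\le2t/n$ and $|X(r^*)|\ge\cp(r^*)/g-n$. A round adds at most $n$
samples, so
\begin{equation}\label{eq:sizes}
 |X(T_0)|\ge KnL-n\qquad\text{and}\qquad|X(T_1)|\le(1+\beta)KnL+n .
\end{equation}
Match each sample of $X(T)$ with the message that starts its owner's next
iteration. For all but at most two samples per processor, this message is safe and
is sent by round $T$. Lemma~\ref{lem:loss} with $\kappa=\alpha+1$ shows that
\whp{}
\begin{equation}\label{eq:loss}
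 |X(T)\setminus I_y(T)|\le(2\alpha+7)nL\qquad\text{for all } y\in P \text{ and } T\in\{T_0,T_1\}.
\end{equation}
The right side does not depend on $K$. From now on $K$ is a sufficiently large
constant.

\begin{lemma}\label{lem:full}
In the real execution, \whp{}, every processor $y$ holds $I_y(T_0)$ at the end of
round $T_0$ and holds a full set at the end of round $T_1$. No processor is
enlightened by the end of round $T_0$.
\end{lemma}

\begin{proof}
Assume statement (i) of Lemma~\ref{lem:profess}. We show by induction that at the
end of every round $r$, each processor $y$ holds either a full set or all of
$I_y(r)$. If some processor halted before round $r$, all processors hold full
sets. Otherwise, for each ideal message delivered in round $r$ there is a real
message with the same sender and destination. By induction the real message
carries a full set or includes the ideal contents. Also, each ideal sample of
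round $r$ is really produced, unless its owner is enlightened and so holds a full
set. This completes the induction.

A full set has at least $KnL$ samples, so none exists by the end of round $T_0$.
This gives both claims about $T_0$. For $T_1$, condition on destinations
satisfying~(\ref{eq:loss}). Then $|I_y(T_1)|\ge(1+\beta/2)KnL$, and the chunks of
these samples are independent and uniform. By Lemma~\ref{lem:bern} a given chunk
occurs fewer than $KL$ times with probability $e^{-\Omega(\beta^2KL)}$. So \whp{}
all sets $I_y(T_1)$ are full.
\end{proof}

\begin{lemma}\label{lem:correct}
Every processor that becomes enlightened computes $\x$, \whp{}.
\end{lemma}

\begin{proof}
Let $X^+$ consist of $X(T_1)$ and the next ideal sample of each processor, if it
has one. In the event of Lemma~\ref{lem:full}, a worker that finishes an
iteration after round $T_1$ becomes enlightened, so all real samples lie in $X^+$.
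The set $D$ on which a processor $y$ takes majorities therefore satisfies
$I_y(T_0)\subseteq D\subseteq X^+$.

Fix $y$ and a task. Let $\xi_s$ be $1$ if sample $s$ has the correct result for
this task, $-1$ if it has the wrong result, and $0$ if it is a sample of another
chunk. For every set $D$ as above,
\begin{equation}\label{eq:margin}
 \sum_{s\in D}\xi_s\ \ge\ \sum_{s\in X(T_0)}\xi_s\ -\sum_{s\in X^+\setminus I_y(T_0)}|\xi_s| .
\end{equation}
The first sum on the right has independent terms and variance at most $KL$.
By~(\ref{eq:weak}) and~(\ref{eq:sizes}) its mean is
\[
 \frac1n\sum_i(1-2p_i)\Bigl\lfloor\frac{a_i(T_0)}{g}\Bigr\rfloor
 \ \ge\ \frac{2\zeta\,\cp(T_0)}{gn}-1\ \ge\ \frac{2\zeta\,|X(T_0)|}{n}-1\ \ge\ 2\zeta KL-2 .
\]
So it is at least $\zeta KL$, except with probability $e^{-\Omega(\zeta^2KL)}$.
Given destinations satisfying~(\ref{eq:loss}), the second sum has at most
$\beta KnL+3n+(2\alpha+7)nL\le2\beta KnL$ terms, which are independent and equal
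to $1$ with probability $1/n$. So it is at most $4\beta KL<\zeta KL$, except with
probability $e^{-\Omega(\beta KL)}$. Then~(\ref{eq:margin}) is positive. A union
bound over the $nt\le n^{b+1}$ pairs of a processor and a task completes the
proof.
\end{proof}

\begin{theorem}\label{thm:daks}
Let $n\le t\le n^b$, and let $H$ and $K$ be sufficiently large constants.
Algorithm \daks{} achieves work $O(t\log n)$ and message complexity $O(n\log n)$
in model $\mathcal S(1)$, and more generally under assumption~(\ref{eq:weak}).
In model $\mathcal F(\sigma)$, \whp{} its last step occurs in a round $r$ with
$\cp(r)=O(t\log n)$, and hence it runs for $O(t\log n/\sigma)$ rounds.
\end{theorem}

\begin{proof}
Outputs are correct by Lemma~\ref{lem:correct}. By Lemma~\ref{lem:full}, workers
begin at most $|X(T_1)|+n=O(nL)$ iterations, each with one message. By
Lemma~\ref{lem:profess}, enlightened processors send $O(nL)$ messages, and so
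begin $O(n)$ iterations. The work is $O(nLg)=O(tL)$.

In $\mathcal F(\sigma)$ every running processor is enlightened by round $T_1+g$.
After $O(L)$ more iterations it has crashed, or halted, or sent $2HnL$ safe
{\sf profess} messages by itself. In the last case it halts, by
Lemma~\ref{lem:profess}(ii). The last step thus occurs in a round
$r\le T_1+O(gL)$, and $\cp(r)\le(|X(T_1)|+n)g+O(ngL)=O(tL)$. Finally,
$\cp(r)\ge\sigma r$.
\end{proof}

\subsection{Analysis of Algorithm \com{}}

A member sends $\done{k}$ only in the step after it served $P_k$, so the messages
with which it served $P_k$ were safe. It served $P_k$ only if $k=1$ or it had
received $\done{k-1}$. It follows that no member halts before the results have
been delivered to all processors.

\begin{lemma}\label{lem:announce}
For any schedule and any committee of size $m\ge1$, \whp{} the members take
$O(mL)$ announcing steps and serve blocks $O(L)$ times.
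\end{lemma}

\begin{proof}
The run of \daks{} does not depend on the announcing steps, and we condition on
it. This fixes the announcing steps that the schedule offers to each member. Give
each of them an independent coin that shows heads with probability $1/m$ and
decides whether a block is served. Call a member \emph{released} once
$\done{\lambda}$ has been delivered to it. A released member takes at most one
more announcing step.

Divide the rounds into consecutive \emph{epochs}. If $U$ is the set of members
not released at the start of an epoch, then the epoch is the shortest interval in
which $U$ is offered at least $2m$ announcing steps. If there is no such interval,
the epoch lasts forever. In both cases $U$ is offered fewer than $3m$ steps in
it. In a finite epoch, at least $m$ of these steps are followed by another offered
step of the same member in the epoch. Call the epoch \emph{lucky} if one of them
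has heads. Given the past, a finite epoch is lucky with probability at least
$1-(1-1/m)^m>\frac12$.

Let $d^*$ be the largest number reported by safe messages before a given lucky
epoch, or $0$ if there is none. Since $U\ne\emptyset$, we have $d^*<\lambda$.
The member with heads is either released during the epoch, or serves and then
reports a block with number greater than $d^*$. In both cases a report with number
greater than $d^*$ is sent during the epoch. If it is safe then $d^*$ increases,
which can happen at most $\lambda\le L$ times. Otherwise its sender had heads in
its next-to-last available round. There are at most $m$ such coins, and \whp{}
$O(L)$ of them show heads.

So \whp{} there are $O(L)$ lucky epochs, hence $O(L)$ epochs, hence $O(mL)$
announcing steps. Each step serves a block with conditional probability at most
$1/m$, so \whp{} only $O(L)$ of the first $O(mL)$ steps do. All three estimates
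follow from Lemma~\ref{lem:bern}, by comparison with independent coins.
\end{proof}

\begin{theorem}\label{thm:com}
Let $n\le t\le n^b$, let $1\le\lambda\le L$ be an integer, and let
$\sigma\ge C\lambda\log n$ for a sufficiently large constant $C$. Given a common
random string, algorithm \com{} achieves work $O(\lambda t\log n)$ and message
complexity $O(n\log n/\lambda)$ in model $\mathcal S(\sigma)$.
\end{theorem}

\begin{proof}
We have $n/(2\lambda)\le m\le2n/\lambda$ \whp{}. For a round $r$ consider the sums
$\cp_B(r)=\sum_{i\in B}a_i(r)$ and $\sum_{i\in B}(1-2p_i)a_i(r)$. Their means are
$\cp(r)/\lambda$ and at least $2\zeta\,\cp(r)/\lambda$. Since
$a_i(r)\le r\le\cp(r)/\sigma$, each sum has variance at most
$\cp(r)^2/(\lambda\sigma)$. By Lemma~\ref{lem:bern}, each is within
$\zeta\,\cp(r)/(4\lambda)$ of its mean, except with probability
$e^{-\Omega(\zeta^2\sigma/\lambda)}$. So \whp{}, for all
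$r\le r^*=\lceil n^{b+1}\rceil$,
\begin{equation}\label{eq:committee}
 \cp_B(r)\ge\frac{\cp(r)}{2\lambda}\qquad\text{and}\qquad
 \sum_{i\in B}(1-2p_i)a_i(r)\ge\zeta\,\cp_B(r).
\end{equation}
In particular $\cp_B(r^*)\ge r^*/(2\lambda)=\omega(tL)$. Thus the schedule
restricted to $B$ satisfies~(\ref{eq:weak}) with $\zeta/2$ in place of $\zeta$.
Also $m\le t\le m^{2b}$. We run \daks{} with the constants for $\zeta/2$, $2b$ and
$2\alpha$. By Theorem~\ref{thm:daks} and Lemma~\ref{lem:announce}, \whp{} all
results are correct, the members take at most $W_B=O(tL)$ steps in total, and the
number of messages is
$O(mL)+O(L)\cdot(\lceil n/\lambda\rceil+m)=O(nL/\lambda)$.

Let $r\le r^*$ be the first round with $\cp_B(r)>W_B$. Some member has halted by
then, so the results have been delivered to everyone. Each non-member takes at
most one step after round $r$. By~(\ref{eq:committee}),
$\cp(r)\le2\lambda(W_B+m)$. The work is at most $\cp(r)+W_B+n=O(\lambda tL)$.
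\end{proof}

\section{Lower Bounds}\label{lower}

In this section $t\ge n$ is arbitrary. Algorithms may use a common random string
and the global round number. We may assume that no processor sends messages to
itself. Let $p=\frac12-\zeta$.

\subsection{Work and Messages Separately}

We need the classical bound for noisy queries in a form with a very small success
probability.

\begin{lemma}\label{lem:noisy}
For every constant $\eta\in(0,1)$ there is a constant $\gamma>0$ with the
following property. Let $\x$ be uniform in $\{0,1\}^t$. A procedure that
adaptively makes at most $Q=\gamma\,t\log t$ task executions, each wrong
independently with probability $p$, outputs $\x$ with probability at most
$\exp(-t^{1-\eta}/4)$.
\end{lemma}

\begin{proof}
Let $\rho=p/(1-p)$ and $\gamma=\eta/(2\log(1/\rho))$. Fix the coins of the
procedure. The likelihood of a transcript is a product over tasks, so the bits of
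$\x$ are independent given the transcript. If a task was performed $k$ times, each
of its two values has posterior probability at least $\rho^k/2$. At least $t/2$
tasks have $k\le2Q/t$, and for them $\rho^k\ge t^{-\eta}$. Any output is therefore
correct with posterior probability at most $(1-t^{-\eta}/2)^{t/2}$.
\end{proof}

\begin{theorem}\label{thm:basic}
Suppose that an algorithm achieves $(W,M)$ in $\mathcal F(\sigma)$ or in
$\mathcal S(\sigma)$, for some $\sigma\le n$. Then $W=\Omega(t\log t)$ and
$M=\Omega(n)$. Moreover, there is a constant $\gamma>0$ such that under any fixed
schedule of the model, with all $p_i=p$ and uniform $\x$, with probability
$1-o(1)$ no processor halts in a round $r$ with $\cp(r)\le\gamma\,t\log t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:noisy} with $\eta=\frac12$ to the procedure that simulates
the algorithm for $Q$ steps and returns the first output. With probability
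$1-o(1)$ no correct output is returned, and \whp{} no wrong one is. This gives the
work bound and the last claim.

For messages, let all processors be available forever, with all $p_i=0$. Let
$\mathcal E_0$ and $\mathcal E_1$ be the executions for $\x=0^t$ and $\x=1^t$ with
the same coins, and let $u$ be a uniformly random processor. With probability at
least $1-4M/n-o(1)$, both executions are good and $u$ neither sends nor receives a
message in either. Now take $\x=0^t$ and change $p_u$ to $1$, which
respects~(\ref{eq:promise}). In the event above, by induction on rounds, $u$ acts
as in $\mathcal E_1$ and all others act as in $\mathcal E_0$. Then $u$ outputs
$1^t$, which is wrong. Hence $M\ge(\frac14-o(1))n$.
\end{proof}

\subsection{The Trade-off for Model $\mathcal S(\sigma)$}

The adversary brings in $\Theta(\log n)$ random groups of processors, one after
another. Each group is about half as large as the one before and stays about twice
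as long, so all groups are offered about the same number of steps. The work of a
processor is of use to others only if it finds someone who is present or still to
come. We show that doing this for a fraction $\varphi$ of any one group costs
$\Omega(\varphi n)$ messages, and that the algorithm needs
$\varphi=\Omega(t\log t/W)$ on average.

\p{The random schedule.}
Fix $\varepsilon\in(0,1)$, $\sigma\le n^\varepsilon$, and an algorithm that
achieves $(W,M)$ in $\mathcal S(\sigma)$, where $t\le W\le t\log t\log n$. Let all
$p_i=p$ and let $\x$ be uniform. Put
\[
 \eta=\frac{1-\varepsilon}{4},\qquad J=\lfloor\eta\log n\rfloor,\qquad
 q_j=2^{-j}n^{-2\eta},\qquad \tau_j=\Bigl\lceil\frac{4W}{Jnq_j}\Bigr\rceil
 \qquad(1\le j\le J).
\]
Note that $nq_j\ge n^{\varepsilon+\eta}$ and $\tau_j\le8W/(Jnq_j)$. Each processor
independently gets label $j$ with probability $q_j$, and otherwise gets the label
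\emph{absent}. Let $S_j$ be the set with label $j$, and let
$S_{\ge j}=S_j\cup\cdots\cup S_J$. The schedule begins with phases $1,\ldots,J$.
Phase $j$ has $\tau_j$ rounds, in which exactly $S_j$ is available. After phase
$J$, the set $S_J$ remains available forever. No message is lost.

Call the labels \emph{typical} if $nq_j/2\le|S_j|\le2nq_j$ for all $j$. By
Lemma~\ref{lem:bern} this fails with probability $\exp(-n^{\Omega(1)})$. Typical
labels give a schedule in $\mathcal S(\sigma)$. We draw the errors in advance, one
independent bit for each processor and round.

A processor $u\in S_j$ is \emph{heard} if during phase $j$ it sends a message to a
member of $S_{\ge j}$. Let $h_j$ be the number of heard processors in $S_j$, and let
$Q=\gamma\,t\log t$ be given by Lemma~\ref{lem:noisy} for this $\eta$.

The first lemma says that the heard processors must account for many steps. Some
care is needed, because a processor can convey information about its results by
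choosing to stay silent.

\begin{lemma}\label{lem:need}
$\E\bigl[\sum_j\tau_jh_j\bigr]\ge Q/3$.
\end{lemma}

\begin{proof}
Fix typical labels. For $Z\subseteq S_{\ge1}$, let $\mathcal E_Z$ be the execution
of the $J$ phases in which all processors outside $Z$ are made absent, with the same
$\x$, coins and errors. It has at most $w(Z)=\sum_j\tau_j|Z\cap S_j|$ steps. For
fixed $Z$ with $w(Z)\le Q$ and fixed $y\in Z$, Lemma~\ref{lem:noisy} shows that $y$
outputs $\x$ in $\mathcal E_Z$ with probability at most $\exp(-n^{1-\eta}/4)$. Since
$|S_{\ge1}|\le2n^{1-2\eta}$, there are at most $n\cdot2^{2n^{1-2\eta}}$ pairs
$(Z,y)$. So with probability $1-o(1)$ this happens for no pair.

The phases have capacity at least $\sum_j\tau_jnq_j/2\ge2W$. In a good execution,
therefore, some processor $y$ halts during the phases and outputs $\x$. Let $Z$
consist of $y$ and all heard processors. During the phases, a processor outside $Z$
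sends only to absent processors and to processors of earlier phases, and these never
read its messages. Hence every processor of $Z$ acts in $\mathcal E_Z$ exactly as in
the real execution, and $y$ outputs $\x$ in $\mathcal E_Z$.

It follows that $w(Z)>Q$ with probability $1-o(1)$. Processor $y$ contributes at
most $\tau_J\le8W/n^{\varepsilon+\eta}\le Q/2$ to $w(Z)$. Thus
$\sum_j\tau_jh_j\ge Q/2$ with probability $1-o(1)$.
\end{proof}

The second lemma says that being heard costs messages. Let $D_j$ be the number of
distinct processors to which a message is sent in phase $j$. For $u\in S_j$, let
$m_u$ be the number of messages that $u$ sends in phase $j$. Define
\[
  c_j=D_j+\sum_{u\in S_j}\min\{m_u,\,1/q_j\}.
\]
The truncation keeps rare executions with very many messages from dominating the
expectation of $c_j$.

\begin{lemma}\label{lem:cost}
$\E[h_j]\le128\,q_j\,\E[c_j]$ for every $j$.
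\end{lemma}

\begin{proof}
Condition on $\x$, all coins, all errors, and the sets $S_1,\ldots,S_{j-1}$. This
determines the execution before phase $j$, including all buffers. Let $V$ be the set
of processors outside $S_1\cup\cdots\cup S_{j-1}$. Their labels are still independent.
Each is absent with probability at least $\frac12$, is in $S_j$ with probability at
most $2q_j$, and is in $S_{\ge j}$ with a probability $q$ that satisfies
$q_j\le q\le4q_j\le\frac18$.

Fix $u\in V$. The \emph{solo run} of $u$ is what $u$ would do in phase $j$ if it were
the only processor available in that phase. It is determined by the conditioning. Let
$v_1,\ldots,v_k$ be the distinct members of $V$ to which $u$ sends in its solo run, in
order of first contact.

Let $E_u$ be the event that, in the execution obtained by changing the label of $u$ to
absent, some message is sent to $u$ in phase $j$. Put $e_u=\Prb[E_u]$. The event $E_u$
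depends only on the labels of the other processors. Independently of them, $u$ really
is absent with probability at least $\frac12$. Hence
\begin{equation}\label{eq:receive}
  \sum_{u\in V}e_u\le2\,\E[D_j].
\end{equation}

Suppose that $u\in S_j$ and $E_u$ does not occur. As long as $u$ has sent nothing to
$S_{\ge j}$, the other processors act as if $u$ were absent, and so send nothing to
$u$. Therefore $u$ sends the messages of its solo run, up to and including the first
round in which it sends to $S_{\ge j}$. This has two consequences.

First, if $u$ is heard then $E_u$ occurs or some $v_i$ is in $S_{\ge j}$. With
$k'=\min\{k,\lfloor1/(4q)\rfloor\}$ we obtain
\[
 \Prb[u\text{ is heard}\mid u\in S_j]\ \le\ e_u+\min\{1,qk\}\ \le\ e_u+8qk' .
\]
Second, suppose that $e_u\le\frac12$. Given $u\in S_j$, with probability at least
$1-\frac12-qk'\ge\frac14$ the event $E_u$ does not occur and none of
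$v_1,\ldots,v_{k'}$ is in $S_{\ge j}$. In that case $u$ sends to all of them. Since
$k'\le1/q_j$, it follows that
\[
 \mu_u:=\E\bigl[\min\{m_u,1/q_j\}\mid u\in S_j\bigr]\ \ge\ k'/4 .
\]
Combining the two bounds and using $q\le4q_j$ gives
\[
 \Prb[u\text{ is heard}\mid u\in S_j]\ \le\ 2e_u+128\,q_j\,\mu_u .
\]
This inequality is trivial if $e_u>\frac12$, so it holds for all $u\in V$. Multiply by
$\Prb[u\in S_j]$, sum over $u$, and apply~(\ref{eq:receive}):
\[
 \E[h_j]\ \le\ 8q_j\,\E[D_j]+128\,q_j\,\E\Bigl[\sum_{u\in S_j}\min\{m_u,1/q_j\}\Bigr]
 \ \le\ 128\,q_j\,\E[c_j].
\]
Averaging over the conditioning completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $t\ge n$, and let $1\le\sigma\le n^\varepsilon$ for a constant
$\varepsilon\in(0,1)$. Every algorithm that achieves $(W,M)$ in model
$\mathcal S(\sigma)$ satisfies
\[
  W\cdot M=\Omega(t\log t\cdot n\log n).
\]
This holds even with a common random string and a global clock, and even if each
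processor is available during at most one interval of rounds.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:basic} we have $W\ge t$ and $M=\Omega(n)$, so the claim holds if
$W>t\log t\log n$. Otherwise we use the random schedule. In a good execution
$\sum_jc_j\le2M$. With typical labels $c_j\le3n$, and in every case $c_j\le2n^2$. Hence
\[
 \E\Bigl[\sum_jc_j\Bigr]\le2M+3nJ\cdot O(n^{-\alpha})+2n^2J\exp(-n^{\Omega(1)})=2M+o(n).
\]
By Lemmas~\ref{lem:need} and~\ref{lem:cost},
\[
 \frac Q3\ \le\ \sum_j\frac{8W}{Jnq_j}\cdot128\,q_j\,\E[c_j]\ \le\ \frac{1024\,W}{Jn}\,\bigl(2M+o(n)\bigr).
\]
Thus $2M+o(n)\ge QJn/(3072\,W)$. The right side is $\Omega(n)$, because
$W\le t\log t\log n$. So it absorbs the term $o(n)$, and $WM=\Omega(QJn)$.
\end{proof}

Choosing $\lambda$ in Theorem~\ref{thm:com} as large as the work budget allows, and
comparing with Theorems~\ref{thm:basic} and~\ref{thm:lower}, gives the whole curve.

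\begin{corollary}\label{cor:tight}
Fix $b\ge1$ and $\varepsilon\in(0,1)$, and let $C$ be a sufficiently large constant.
Suppose that $n\le t\le n^b$, that $C\log^2n\le\sigma\le n^\varepsilon$, and that the
processors share a random string. For every $W\ge Ct\log n$, the least $M$ for which
$(W,M)$ can be achieved in model $\mathcal S(\sigma)$ is
\[
  \Theta\Bigl(n+\frac{t\log n}{W}\cdot n\log n\Bigr).
\]
\end{corollary}

At the work-optimal end fewer assumptions are needed. By Theorems~\ref{thm:daks}
and~\ref{thm:lower}, for $n\le t\le n^b$ and $W=Ct\log n$ the answer is
$\Theta(n\log n)$ for all $1\le\sigma\le n^\varepsilon$, with private coins only.

\section{Conclusion}\label{conclusion}

For polynomially many tasks, the bounds of~\cite{DKRS} improve to $O(t\log n)$ work
and $O(n\log n)$ messages under any number of crashes, and the algorithm of that paper
already achieves them. It does so even when an oblivious adversary starts workers late
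and pauses them. Against such an adversary its work cannot be reduced asymptotically,
and dividing its message bound by a factor multiplies the work by that factor, up to a
constant.

The results have three limits. The product bound depends on late starts, which prevent
a processor from concluding that a silent address is gone for good; for crashes alone we
prove only $M=\Omega(n)$. Away from optimal work, our matching algorithm needs a common
random string and poly-logarithmically many available processors, and we do not know
whether either is necessary. Finally, our processors are asynchronous but our network is
not, and it remains to determine how message delays enter the trade-off.

\end{document}
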